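# Existence of a Log-Exponential Regularization with the Fewest First and Second Order Limit Points for Compact Analytic MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regularization method replaces a mathematical program with complementarity constraints (MPCC) by smooth programs that are solved inexactly. We determine the smallest set of limit points that such a method can have. The feasible set is assumed compact and locally contractible, which holds when it is bounded and the constraints are real analytic. No constraint qualification is needed. We construct one sequence of log-exponential penalty functions in additional variables, depending only on the feasible set, with two properties for every $C^2$ objective. The limits of approximate KKT points are exactly the points of zero weak slope. The limits of approximate second order stationary points are exactly the limits of local minimizers under vanishing quadratic perturbations of the objective. Every consistent smooth regularization has all these limit points, for suitable tolerances tending to zero. The construction is an existence proof, and the number of additional variables grows along the sequence. We also show that no algorithm produces a consistent semialgebraic family with the first property for every linear MPCC.

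**Key words:** *complementarity constraints, inexact regularization, log-exponential function, second order conditions, weak slope*

**Mathematics Subject Classification:** *90C33, 90C46, 49J52, 58E05*

## 1 Introduction

We study the MPCC

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{G(z),H(z)\}=0, \tag{1.1}$$

where $z\in\mathbb R^n$ and all functions are $C^2$. Its feasible set is denoted by $\mathcal F$.

Regularization methods for (1.1) are compared by their limit points. The method of Scholtes [18] has C-stationary limits. The methods of [11, 12] have M-stationary limits if the subproblems are solved exactly, but Kanzow and Schwartz [13] showed that inexact solution destroys this advantage. Second order information can restore it. Andreani, Secchin and Silva [1] proved this for an augmented Lagrangian method, and Xu, Pang, Lv and Xue [22] for the log-exponential regularization. Both results use MPCC-LICQ, and [22, Example 3.2] shows that the latter fails under MPCC-MFCQ. Recent approaches use disjunctive or combinatorial subproblems instead [15, 17].

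These results treat one scheme at a time. We ask which limit points are forced on every smooth regularization, and whether one regularization can avoid all the others.

We answer both questions when $\mathcal F$ is compact and locally contractible. Theorem 3.1 identifies two sets, one for first order and one for second order stopping tests, that no consistent regularization avoids. The main result, Theorem 4.1, gives a single regularization with exactly these two sets of limit points. It depends only on $\mathcal F$, so it is optimal **at both orders and for all objectives at once**, without a constraint qualification. It uses a growing number of additional variables and is not offered as a practical algorithm.

The closest earlier work concerns the lower bound. C-stationary points govern the topology of sublevel sets under MPCC-LICQ [10], and nondegenerate ones can generically be traced in the Scholtes regularization [14]. For functions, limits of gradients of smooth approximations form Warga's derivative containers [21], and Vichery [20] showed that his homological subgradients are always such limits. Our first order set is defined by the weak slope of [5, 9].

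The construction borrows three tools. The first is the simulation of a map by a differential equation with a clock and two registers [2]. The second is Perron's method with the theorem on sums [4]; related approximations by functions with corners appear in complex analysis [3, 6]. The third is the negative curvature of the log-exponential function, which drives the proof in [22].

Section 2 gives the definitions, Section 3 the lower bound, and Section 4 the construction. Section 5 relates the results to the usual stationarity concepts, and Section 6 concludes.

Norms are Euclidean or induced, and $B(a,\rho)$ is a closed ball. The *jet* of a $C^2$ function $\varphi$ at $x$ is $(x,\nabla\varphi(x),\nabla^2\varphi(x))$. A set of triples $(x,\zeta,X)$ is *downward closed* if it is stable under decreasing $X$ in the semidefinite order.

## 2 Inexact Regularizations and Critical Points

For $z^*\in\mathcal F$, let $\mathcal I_g$ index the active inequalities. Let $\mathcal I_{0+}$, $\mathcal I_{+0}$ and $\mathcal I_{00}$ index the pairs with $G_i=0<H_i$, with $G_i>0=H_i$, and with $G_i=H_i=0$ at $z^*$.

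**Definition 2.1.** Suppose that at $z^*$

$$\nabla f+\nabla g\,\lambda+\nabla h\,\mu-\nabla G\,u-\nabla H\,v=0,$$

where $\lambda\ge0$ vanishes outside $\mathcal I_g$, $u_{\mathcal I_{+0}}=0$ and $v_{\mathcal I_{0+}}=0$. The point is *C-stationary* if the multipliers can be chosen with $u_iv_i\ge0$ on $\mathcal I_{00}$. It is *M-stationary* if they can be chosen with $u_iv_i=0$ or $u_i,v_i>0$ for each $i\in\mathcal I_{00}$.

MPCC-LICQ and MPCC-MFCQ mean LICQ and MFCQ for the program in which all $G_i,H_i$ vanishing at $z^*$ are imposed as equations.

**Definition 2.2.** A *regularization* is a sequence of programs

$$NLP_k:\qquad \min_{(z,w)\in\mathbb R^n\times\mathbb R^{N_k}}\ f(z)+p_k(z,w)\quad\text{s.t.}\quad c^k(z,w)\le0,$$

where $p_k\ge0$ and the vector function $c^k$ are $C^2$. For first order statements, $C^1$ suffices. It is *consistent at* $z^*\in\mathcal F$ if there are a ball $U$ centered at $z^*$ and positive numbers $\gamma_k\to0$ with the following properties.

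- **(R1)** If $z_k\in U$, $c^k(z_k,w_k)\le\gamma_k$ and $p_k(z_k,w_k)\le1$ along a subsequence, then $\operatorname{dist}(z_k,\mathcal F)\to0$ along it.
- **(R2)** There are continuous maps $r_k=(r_k^z,r_k^w)$ from $\mathcal F\cap U$ to the feasible set of $NLP_k$ such that $r_k^z\to\mathrm{id}$ and $p_k\circ r_k\to0$ uniformly.

Equations are written as two inequalities, and $N_k=0$ is allowed. The definition covers smooth penalty methods and the relaxations of [12, 18], with $r_k=\mathrm{id}$. It covers the scheme of [22] under MPCC-LICQ, by the inverse function theorem. The data $p_k,c^k$ may depend on $f$.

**Definition 2.3.** Let $L=f+p_k+\lambda^Tc^k$. A point $(z,w)$ is an $(\varepsilon,\gamma)$-*KKT point* if, for some $\lambda$,

$$\|\nabla L\|\le\varepsilon,\qquad c_i^k\le\gamma,\quad\lambda_i\ge-\gamma,\quad|\lambda_ic_i^k|\le\gamma\quad\text{for all }i.$$

When $\gamma=\varepsilon$ we call it an $\varepsilon$-*KKT point*. It is an $\varepsilon$-*second order point* if in addition

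$$d^T\nabla^2L\,d\ge-\varepsilon\|d\|^2\quad\text{whenever }(\nabla c_i^k)^Td=0\text{ for all }i\text{ with }c_i^k\ge0.$$

We write $\mathcal L_1$ for the set of cluster points of the $z$-parts of $\varepsilon_k$-KKT points of $NLP_k$, over all subsequences and all $\varepsilon_k\to0$. The set $\mathcal L_2$ is defined in the same way from second order points.

**Definition 2.4.** (1) The *weak slope* $|df|(z^*)$ at $z^*\in\mathcal F$ [5] is the supremum of the $\delta\ge0$ for which there are $\rho>0$ and a continuous map $\Theta:(\mathcal F\cap B(z^*,\rho))\times[0,\rho]\to\mathcal F$ with

$$\|\Theta(y,\tau)-y\|\le\tau,\qquad f(\Theta(y,\tau))\le f(y)-\delta\tau. \tag{2.1}$$

The point is *critical* if $|df|(z^*)=0$.

(2) The point $z^*$ is *second order critical* if it is a limit of local minimizers of $f+q_i$ on $\mathcal F$, where the $q_i$ are quadratic polynomials with coefficients tending to zero.

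For a closed set $A$, let $\mathcal N(A)$ be the set of jets at points $x\in A$ of $C^2$ functions having a local maximum over $A$ at $x$. This set and its closure are downward closed.

**Lemma 2.5.** *A point $z^*$ is second order critical if and only if $(z^*,-\nabla f(z^*),-\nabla^2f(z^*))\in\operatorname{cl}\mathcal N(\mathcal F)$. In that case the local minimizers in Definition 2.4 can be taken strict.*

*Proof.* For necessity, use the jets of $-f-q_i$. Conversely, let $\varphi_i$ have a local maximum over $\mathcal F$ at $y_i$, with jets converging to the given triple. Choose a quadratic $q_i$ with $q_i(y_i)=0$ such that $f+q_i+\varphi_i$ has gradient $0$ and Hessian $I/i$ at $y_i$. Then $q_i\to0$, and $f+q_i=(f+q_i+\varphi_i)-\varphi_i$ has a strict local minimum over $\mathcal F$ at $y_i$. □

## 3 Unavoidable Limit Points

**Theorem 3.1.** *Let a regularization be consistent at $z^*\in\mathcal F$.*

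*(a) Suppose a continuous map $R$ from a neighborhood of $z^*$ into $\mathcal F$ fixes the points of $\mathcal F$. Then, for large $k$, there are $(\varepsilon_k,\gamma_k)$-KKT points of $NLP_k$ with $z_k\to z^*$ and $\limsup\varepsilon_k\le|df|(z^*)$.*

*(b) If $z^*$ is second order critical, then, for large $k$, there are $\varepsilon_k$-second order points with $z_k\to z^*$ and $\varepsilon_k\to0$.*

The numbers $\gamma_k$ may be decreased at will. No rate is claimed for $\varepsilon_k$.

*Proof.* Since $\int_0^{\gamma_k}ds/s=\infty$, there is a smooth nondecreasing function $\chi_k$ that vanishes on $(-\infty,0]$ and satisfies $\chi_k(\gamma_k)\ge1$ and $s\chi_k'(s)\le\gamma_k$. Put

$$P_k=p_k+\sum_i\chi_k(c_i^k),\qquad F_k=f+P_k,\qquad\lambda_i=\chi_k'(c_i^k).$$

Where $P_k<1$, we have $p_k<1$, $c_i^k\le\gamma_k$, $\lambda_i\ge0$, $|\lambda_ic_i^k|\le\gamma_k$ and $\nabla L=\nabla F_k$. Moreover, the quadratic forms $\nabla^2L$ and $\nabla^2F_k$ agree on the subspace in Definition 2.3.

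(a) Fix $\delta>|df|(z^*)$. Take $\rho$ so small that $B(z^*,4\rho)$ lies in $U$ and in the domain of $R$, and $f$ oscillates by less than $1/2$ on it. By a diagonal argument, it suffices to show that for all large $k$ the closed set

$$\Omega_k=\{(z,w):\|z-z^*\|\le4\rho,\ P_k\le3/4\}$$

contains a point with $\|\nabla F_k\|\le\delta$.

Suppose this fails for infinitely many $k$. For these $k$, a partition of unity gives a smooth vector field $V_k$ with $\|V_k\|\le1$ and $\nabla F_k^TV_k\le0$ everywhere, and with $\nabla F_k^TV_k\le-\delta$ on $\Omega_k$. For $y\in\mathcal F\cap B(z^*,2\rho)$ and $\tau\in[0,\rho]$, let $Z_k(y,\tau)$ be the $z$-part of its flow from $r_k(y)$.

Along this flow $P_k\le f(y)-f(Z_k)+o(1)$, so the flow stays in $\Omega_k$ for large $k$. Hence $f(Z_k)\le f(y)-\delta\tau+o(1)$, and $\operatorname{dist}(Z_k,\mathcal F)\to0$ by (R1), both uniformly. Therefore the continuous maps

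$$\Theta^k(y,\tau)=R\big(Z_k(y,\tau)-Z_k(y,0)+y\big)$$

satisfy $\Theta^k(y,0)=y$ and both inequalities in (2.1), up to additive errors tending uniformly to zero.

We remove these errors by gluing. Fix $0<\kappa<\min\{1,\delta\}/2$ and put $\tau_j=2^{-j-1}\rho$ for $j\ge0$. Let $\Theta_j$ be one of the above maps with errors at most $\kappa\tau_{j+1}$. For $y\in\mathcal F\cap B(z^*,\rho)$ and $\tau\in[\tau_{j+1},\tau_j]$, set

$$\Theta(y,\tau)=\Theta_{j+1}\big(\Theta_j(y,(1-s)\tau),\,s\tau\big),\qquad s=\frac{\tau_j-\tau}{\tau_j-\tau_{j+1}}.$$

The formulas agree at common endpoints, and

$$\|\Theta(y,\tau)-y\|\le(1+2\kappa)\tau,\qquad f(\Theta(y,\tau))\le f(y)-(\delta-2\kappa)\tau.$$

So $\Theta(y,0)=y$ extends $\Theta$ continuously. Rescaling $\tau$ gives $|df|(z^*)\ge(\delta-2\kappa)/(1+2\kappa)$, a contradiction for small $\kappa$.

(b) Let $y\in\operatorname{int}U$ be a strict local minimizer of $f+q$ on $\mathcal F$, with $q$ quadratic. Choose $B(y,\rho)\subset U$ on which $f+q$ oscillates by less than $1/2$ and has $y$ as its only minimizer over $\mathcal F$. Choose $\eta_k\downarrow0$ with $\eta_k\|r_k^w(y)\|^2\to0$, and let $(z_k,w_k)$ minimize

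$$F_k+q+\eta_k\|w\|^2\quad\text{over }B(y,\rho)\times\mathbb R^{N_k}.$$

Comparison with $r_k(y)$ bounds the minimum by $(f+q)(y)+o(1)$. Thus $P_k<1$ eventually, $\eta_k\|w_k\|\to0$, and $z_k\to y$ by (R1). The unconstrained optimality conditions make $(z_k,w_k)$ a second order point with tolerance $\|\nabla q(y)\|+\|\nabla^2q\|+o(1)$. Lemma 2.5 and a diagonal argument finish the proof. □

## 4 An Optimal Log-exponential Regularization

**Assumption 4.1.** The set $\mathcal F$ is nonempty, compact and locally contractible.

Such a set admits a continuous retraction $R$ from a neighborhood [7, Theorem A.7]. A nonempty bounded $\mathcal F$ satisfies the assumption if the constraints are real analytic, because it is then triangulable [16].

By a *log-exponential function* we mean

$$p=-t\ln\Big(\frac1l\sum_{i=1}^l\exp(-\varphi_i/t)\Big),\qquad t>0,\quad\varphi_i\in C^\infty. \tag{4.1}$$

**Theorem 4.1.** *Under Assumption 4.1 there are log-exponential functions $p_k>0$ on $\mathbb R^n\times\mathbb R^{N_k}$, with $N_k=2n(k+1)+k+2$ and depending only on $\mathcal F$, such that the programs*

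$$\min_{z,w}\ f(z)+p_k(z,w)\quad\text{s.t.}\quad p_k(z,w)\le1 \tag{4.2}$$

*have compact feasible sets, satisfy LICQ, and are consistent at every point of $\mathcal F$. For every $f\in C^2$ the following hold along any subsequence.*

*(a) If $(z_k,w_k)$ are $(\varepsilon_k,1/2)$-KKT points and $z_k\to z^*$, then $z^*\in\mathcal F$ and $\liminf\varepsilon_k\ge|df|(z^*)$.*

*(b) If they are $\varepsilon_k$-second order points with $\varepsilon_k\to0$, then $z^*$ is second order critical.*

*Consequently, for (4.2), $\mathcal L_1$ is the set of critical points and $\mathcal L_2$ is the set of second order critical points. These sets are contained in the corresponding sets of every regularization consistent on $\mathcal F$.*

We first lift $\mathcal F$ to a set on which many descent deformations become vector fields simultaneously. We then smooth the distance to that set.

Call a rational tuple $(a,\rho,\xi,\delta)$, with $a,\xi\in\mathbb Q^n$, $\rho>0$ and $0<\delta<\|\xi\|$, a *descent datum* if there are $\bar\tau>0$ and a continuous map $\Theta:(\mathcal F\cap B(a,4\rho))\times[0,\bar\tau]\to\mathcal F$ with

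$$\Theta(y,\tau)-y\in\tau K,\qquad K=\{v:\|v\|\le1,\ \xi^Tv\le-\delta\}. \tag{4.3}$$

The set $K$ is compact and convex with nonempty interior. Enumerate all descent data by $j=1,2,\dots$, and attach the index $j$ to the objects above. The list is infinite, since balls missing $\mathcal F$ qualify, and it does not depend on $f$.

After multiplying $\tau$ by a cutoff function of $y$, we may assume that $\Theta_j$ is continuous on $\mathcal F\times[0,\bar\tau_j]$, moves points by at most $\tau$, and satisfies (4.3) for $y\in B(a_j,3\rho_j)$.

**Lemma 4.2.** *Under Assumption 4.1, for each $k$ there is a compact set $A\subset\mathbb R^n\times\mathbb R^{N_k}$ with the following properties.*

- **(A1)** *$\mathcal F\times\{0\}\subset A$.*
- **(A2)** *Each point of $A$ equals $\Gamma(y)$ for some $y\in\mathcal F$ and some $C^2$ map $\Gamma$ defined near $\mathcal F$ with $\Gamma(\mathcal F)\subset A$. The value and first two derivatives of $\Gamma$ at $y$ are within $1/k$ of those of the map $y\mapsto(y,0)$.*
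- **(A3)** *There are $\sigma>0$ and continuous vector fields $D_1,\dots,D_k$ on $A$ with $\zeta^TD_j(x)\le-\sigma\|\zeta\|$ for all $(x,\zeta,X)\in\mathcal N(A)$. If $x=(z,w)\in A$ and $z\in B(a_j,\rho_j)$, then $\operatorname{dist}(D_j(x),K_j\times\{0\})\le4/k$.*

*Proof.* The point $z$ will move with stored velocities $v_j\in K_j$, while a hidden point $Y$ follows the deformations $\Theta_j$. The stored velocities absorb the difference between the two motions, so errors cannot accumulate.

*Step 1: constants.* Choose smooth functions $\vartheta_j:\mathbb R^n\to[0,1]$, equal to $1$ on $B(a_j,\rho_j)$ and to $0$ outside $B(a_j,2\rho_j)$. Put $K_0=B(0,1/k)$ and $\mathbf K=K_0\times\dots\times K_k$, and fix $\bar v\in\operatorname{int}\mathbf K$.

Take $r\in(0,1)$ with $r\le\bar\tau_j$ and $(3k+4)r\le\rho_j$ for $j\le k$. Step 4 imposes one further upper bound on $r$, depending only on $k$ and the $\vartheta_j$. Choose $\eta\in(0,r)$ such that $R(y)$ is defined and $\|R(y)-y\|\le r/k$ whenever $\operatorname{dist}(y,\mathcal F)\le\eta$. Choose $\alpha\in(0,1)$ with $2(k+1)\alpha r\le\eta/2$. Define

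$$Y(z,v)=z+r\sum_{j=0}^k(v_j-\bar v_j),$$

$$S=\{(z,v):v\in\mathbf K,\ \operatorname{dist}(Y,\mathcal F)\le\eta\},$$

$$S'=\{(z,v):v\in(1-\alpha)\mathbf K+\alpha\bar v,\ \operatorname{dist}(Y,\mathcal F)\le\eta/2\}.$$

Both sets are compact, and $S'\subset\operatorname{int}S$.

*Step 2: a discrete update.* Let $(z,v)\in S$ and $m\in[0,1]^k$, and put $m_0=1$. Set

$$y_{-1}=Y(z,v),\qquad y_0=R(y_{-1}),\qquad y_j=\Theta_j(y_{j-1},rm_j)\quad(1\le j\le k),$$

$$z^+=z+r\sum_{j=0}^km_jv_j,\qquad\tilde v_j=(1-m_j)v_j+\frac{y_j-y_{j-1}}r,\qquad v^+=(1-\alpha)\tilde v+\alpha\bar v.$$

Call $m$ *admissible* if, for $1\le j\le k$, $m_j>0$ implies $\|z-a_j\|\le2\rho_j+2r$. We claim that

$$(z^+,v^+)\in S'\quad\text{for admissible }m. \tag{4.4}$$

Indeed, $\|y_{j-1}-z\|\le(3k+2)r$, so $y_{j-1}\in B(a_j,3\rho_j)$ whenever $j\ge1$ and $m_j>0$. Hence $y_j-y_{j-1}\in rm_jK_j$ for all $j$, including $j=0$, and $\tilde v\in\mathbf K$ by convexity. The sum defining $Y$ telescopes to $Y(z^+,\tilde v)=y_k\in\mathcal F$. Replacing $\tilde v$ by $v^+$ changes $Y$ by at most $\eta/2$. This proves (4.4).

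Since $z$ is determined by $(z^+,v,m)$, the vector $v^+$ is a continuous function on the compact set of all such triples. Let $\Psi$ be a smooth compactly supported map that approximates it uniformly on that set.

*Step 3: a control system.* Let $\beta_1,\beta_2,\beta_3\ge0$ be smooth functions on $\mathbb R/\mathbb Z$ with integral $1$, supported in $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. Consider states $x=(z,v,m,b,s,\theta)$ with $b\in\mathbb R^{n(k+1)}$, $s\in\mathbb R$ and $\theta\in\mathbb R/\mathbb Z$. For $1\le j\le k$, define the vector field $V_j$ by

$$\begin{aligned}
\dot z&=r\beta_1(\theta)\big(v_0+\vartheta_j(z)v_j\big),&\dot m&=\beta_1(\theta)\vartheta_j(z)\mathbf e_j-\Lambda\beta_3(\theta)m,\\
\dot b&=\Lambda\beta_2(\theta)\big(\Psi(z,v,m)-b\big),&\dot v&=\Lambda\beta_3(\theta)(b-v),\\
\dot s&=-s,&\dot\theta&=1,
\end{aligned}$$

where $\mathbf e_j$ is the $j$th unit vector. A *trajectory* solves $\dot x=V_{j(t)}(x)+e(t)$, with $j(\cdot)$ and $e(\cdot)$ piecewise constant and $\|e\|\le\kappa$. Let

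$$\Sigma=\{(z,v)\in S,\ \|m\|\le\mu,\ \|b\|\le1+\max\|\Psi\|,\ |s|\le1,\ \theta=0\}.$$

First follow a trajectory with $e=0$ from $\Sigma$ through one cycle of $\theta$. During the first third, $v$ is constant, $m$ increases by an admissible vector $m^*$, and $z$ reaches the point $z^+$ belonging to $m^*$. During the second third, $b$ reaches

$$\Psi(z^+,v,m(0)+m^*)+O(e^{-\Lambda}).$$

During the last third, $v$ reaches $b+O(e^{-\Lambda})$ and $m$ becomes $O(e^{-\Lambda})$.

Choose $\Psi$ sufficiently accurate, then $\mu>0$ small, then $\Lambda$ large. By (4.4), all endpoints lie in a fixed compact subset of the interior of $\Sigma$ relative to $\{\theta=0\}$.

For general $e$, use $\theta$ as the independent variable. By Gronwall's inequality, one cycle stays within $O(\kappa)$ of a cycle with $e=0$, uniformly in the switching. Fix $0<\kappa\le\min\{r,1/k,1/2\}$ so small that every trajectory from $\Sigma$ returns to $\Sigma$ after each cycle.

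Let $A$ be the closure of the union of these trajectories. Every point of the union lies on the first cycle of some trajectory from $\Sigma$, so $A$ is compact. At points of $A$ with $\beta_1(\theta)>0$ we have

$$\operatorname{dist}(v_j,K_j)\le1/k\quad(0\le j\le k), \tag{4.5}$$

because only $e$ changes $v$ during the first third of a cycle.

*Step 4: verification.* Identify $(s,\theta)$ with $e^s(\cos2\pi\theta,\sin2\pi\theta)\in\mathbb R^2$. Let $w$ collect all coordinates other than $z$, translated so that $(v,m,b,s,\theta)=(\bar v,0,0,0,0)$ becomes $w=0$. Then (A1) holds. At the end we multiply $w$ by a small positive constant.

For (A2), fix the initial values of $v,m,b,s$ allowed in $\Sigma$, the functions $j(\cdot)$ and $e(\cdot)$, a time $t$ in the first cycle, and a vector $o$ with $\|o\|\le\eta$. Let $\Gamma(y)$ be the state at time $t$ when

$$z(0)=y+o-r\sum_j(v_j-\bar v_j).$$

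Then $\Gamma(\mathcal F)\subset A$, and these images cover all trajectories from $\Sigma$.

While $\beta_1\ne0$, the functions $v(t)$ and $\theta(t)$ do not depend on $y$. The equation for $z$ and its first two variational equations therefore show that the $z$-part of $\Gamma$ is within $Cr$ of the identity in $C^2$. Here $C$ depends only on $k$ and the $\vartheta_j$. The further bound announced in Step 1 is $Cr\le1/(2k)$.

The maps $\Gamma$ are uniformly bounded in $C^3$ on a ball whose interior contains $\mathcal F$. By the Arzelà–Ascoli theorem, their $C^2$ limits map $\mathcal F$ into $A$ and cover $A$. A sufficiently small scaling of $w$ gives (A2).

For (A3), the solution of $\dot x=V_j(x)+e$ from any point of $A$ stays in $A$ if $\|e\|\le\kappa$. In the original coordinates put

$$D_j=\frac{V_j+\frac\kappa2(\bar v_j,0)}{r\beta_1(\theta)+\frac\kappa2},$$

where $\bar v_j$ is placed in the $z$-component, and transport this field to the final coordinates. For some $\sigma>0$, every vector within $\sigma$ of $D_j(x)$ is the initial velocity of a curve in $A$ starting at $x$. This gives the inequality in (A3).

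If $z\in B(a_j,\rho_j)$, the $z$-part of $D_j$ is a convex combination of $v_0+v_j$ and $\bar v_j$. The first has positive weight only if $\beta_1>0$. By (4.5), the combination is within $3/k$ of $K_j$. The scaling of $w$ makes the remaining part at most $1/k$ in norm. □

For a Lipschitz function $u$ on $\mathbb R^N$, let $J(u)$ be the set of jets at $x$ of $C^2$ functions $\varphi$ such that $u-\varphi$ has a local minimum at $x$. Let $J_\epsilon(u)$ be the set of triples that differ from a member of $J(u)$ by less than $\epsilon$ in each of the three entries. It is open and downward closed.

**Lemma 4.3.** *Let $u$ be Lipschitz, let $Q\subset\mathbb R^N$ be compact, and let $\epsilon,M>0$. There is a log-exponential function $p$ such that:*

*(a) $p>u$ everywhere and $p<u+\epsilon$ on $Q$;*

*(b) for $x\in Q$, the gradient $\nabla p(x)$ is within $2\epsilon$ of a convex combination of vectors $\zeta_i$ with $(x_i,\zeta_i,X_i)\in J(u)$ and $\|x_i-x\|<\epsilon$;*

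*(c) if $x\in Q$ and $\nabla^2p(x)\succeq-MI$, then the jet of $p$ at $x$ lies in $J_\epsilon(u)$.*

*Proof. Step 1: Perron's method.* Consider finite families of smooth functions $\varphi_i>u$, and write $\psi=\min_i\varphi_i$. Call a family *good* if the jet of $\varphi_i$ at $x$ lies in $J_\epsilon(u)$ whenever $x\in Q$ and $\varphi_i(x)=\psi(x)\le u(x)+1$.

A single smooth function strictly between $u+1$ and $u+2$ is a good family, and finite unions of good families are good. Let $W$ be the pointwise infimum of $\psi$ over all good families. It is upper semicontinuous, and $u\le W\le u+2$. Outside $Q$ we have $W=u$, since no jet condition is imposed there.

Suppose that $\max(W-u)>0$. Since $u$ is Lipschitz, for large $\alpha$ the function

$$W(x)-u(y)-\tfrac\alpha2\|x-y\|^2$$

has a maximum at a pair with $W(x)>u(x)$ and $\|x-y\|<\epsilon$. Put $\zeta=\alpha(x-y)$. The theorem on sums [4, Theorem 3.2] gives matrices $X\preceq X'$ such that:

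- $(y,\zeta,X')\in\operatorname{cl}J(u)$;
- $(x,\zeta,X)$ is a limit of jets of functions touching $W$ locally from above at points $x'$ with $W(x')\to W(x)$.

Thus $(x,\zeta,X)\in J_\epsilon(u)$. By openness, after slightly increasing a Hessian, we obtain a ball $B(x',\rho)$ and a quadratic $q$ with $q(x')=W(x')$ and $q>W$ elsewhere on the ball. We can also arrange that, on the ball, $q>u$ and all jets of $q$ lie in $J_\epsilon(u)$.

By compactness, there are a good family and $\epsilon'>0$ such that $\psi<q-\epsilon'$ on the annulus $\rho/2\le\|\cdot-x'\|\le\rho$, and $q-\epsilon'>u$ on the ball. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B(x',\rho/2)$ and supported in $B(x',\rho)$. Add to the family the function

$$\chi\,(q-\epsilon')+(1-\chi)(\varphi_1+1).$$

It exceeds $u$ everywhere and exceeds $\psi$ outside the interior of $B(x',\rho/2)$, so the enlarged family is good. Its minimum at $x'$ is below $W(x')$, a contradiction. Hence $W=u$.

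*Step 2: smoothing.* By compactness, some good family has $\psi<u+\min\{\epsilon,1\}/2$ on $Q$. Let $Q_i$ be the compact set of points of $Q$ at which the jet of $\varphi_i$ is not in $J_\epsilon(u)$. Then $\varphi_i-\psi$ has a positive lower bound on $Q_i$.

These properties survive the addition of small positive constants to the $\varphi_i$. By Sard's theorem we may therefore assume that

$$i\ne j,\quad\varphi_i(x)=\varphi_j(x)\quad\Longrightarrow\quad\nabla\varphi_i(x)\ne\nabla\varphi_j(x). \tag{4.6}$$

Define $p$ by (4.1), and let $\nu_i$ be the weights proportional to $\exp(-\varphi_i/t)$ with sum $1$. Then $\psi\le p\le\psi+t\ln l$, $\nabla p=\sum_i\nu_i\nabla\varphi_i$, and

$$\nabla^2p=\sum_i\nu_i\nabla^2\varphi_i-\frac1{2t}\sum_{i,j}\nu_i\nu_j(\nabla\varphi_i-\nabla\varphi_j)(\nabla\varphi_i-\nabla\varphi_j)^T. \tag{4.7}$$

As $t\to0$, we have $\nu_i\to0$ uniformly on $Q_i$. This gives (a) and (b) for small $t$.

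Suppose (c) fails at points $x_t\in Q$ along a sequence $t\to0$. We may assume that $x_t\to x$ and $\nu\to\nu^*$. Only indices with $\varphi_i(x)=\psi(x)$ can have $\nu_i^*>0$. Taking traces in (4.7) gives

$$\nu_i^*\nu_j^*\|\nabla\varphi_i(x)-\nabla\varphi_j(x)\|^2=0.$$

By (4.6), $\nu^*$ is concentrated on one index $i$. So $(x_t,\nabla p(x_t),\sum_j\nu_j\nabla^2\varphi_j(x_t))$ converges to the jet of $\varphi_i$ at $x$, and eventually lies in $J_\epsilon(u)$. By (4.7) and downward closure, so does the jet of $p$, a contradiction. □

*Proof of Theorem 4.1. Construction.* Fix $k$ and take $A$, $\sigma$ and $D_j$ from Lemma 4.2. Let $\bar D\ge1$ bound all $\|D_j\|$. Choose $\omega>0$ such that each $D_j$ varies by at most $\sigma/2$ between points of $A$ at distance at most $\omega$. Take

$$\ell\ge\max\Big\{2k,\frac8\omega,\frac{2(k\bar D+1)}\sigma\Big\},\qquad 0<\epsilon\le\min\Big\{\frac\omega4,\frac1{2k\bar D},\frac1{4(\ell+1)}\Big\}.$$

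Let $p_k$ be given by Lemma 4.3 for $u=\ell\operatorname{dist}(\cdot,A)$, $Q=\{\operatorname{dist}(\cdot,A)\le1\}$ and $M=k$.

Write $\bar x$ for a nearest point of $A$ to $x$. For $x'\in A$ we have $u(x'+x-\bar x)\le u(x)$. Translating test functions therefore gives

$$(x,\zeta,X)\in J(u)\quad\Longrightarrow\quad(\bar x,\zeta,X)\in\mathcal N(A). \tag{4.8}$$

If moreover $x\notin A$, then $\|\zeta\|\ge\ell$, since $u$ decreases at rate $\ell$ toward $\bar x$.

Let $p_k(x)\le2$. Then $\operatorname{dist}(x,A)\le2/\ell$. For the points $x_i$ in Lemma 4.3(b), we have $\|\bar x_i-\bar x\|\le4/\ell+2\epsilon\le\omega$. By (4.8) and (A3), $\zeta_i^TD_j(\bar x)\le-\frac\sigma2\|\zeta_i\|$. Hence

$$p_k(x)\le2\quad\Longrightarrow\quad\nabla p_k(x)^TD_j(\bar x)\le1/k. \tag{4.9}$$

If also $p_k(x)\ge1/2$, then $u(x_i)\ge1/2-(\ell+1)\epsilon>0$, so every $\|\zeta_i\|\ge\ell$. The product in (4.9) is then at most $-\sigma\ell/2+1/k\le-k\bar D$. Thus

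$$1/2\le p_k(x)\le2\quad\Longrightarrow\quad\|\nabla p_k(x)\|\ge k. \tag{4.10}$$

This proves LICQ, and $p_k>u$ gives compactness. By (A2), $p_k(z,w)\le2$ implies $\operatorname{dist}(z,\mathcal F)\le2/k$, which gives (R1). By (A1), the maps $r_k(y)=(y,0)$ satisfy (R2).

*Proof of (a).* The last distance estimate gives $z^*\in\mathcal F$. Passing to a subsequence, we may assume that $\varepsilon_k$ is bounded. Write $x_k=(z_k,w_k)$. The gradient of the Lagrangian is

$$(\nabla f(z_k),0)+(1+\lambda_k)\nabla p_k(x_k),\qquad1+\lambda_k\ge1/2.$$

By (4.10), $p_k(x_k)<1/2$ for large $k$. Approximate complementarity then gives $|\lambda_k|\le1$.

Let $0<\delta<|df|(z^*)$ and $0<\kappa<\delta/3$. Take $\Theta$ as in (2.1) and a rational $\xi$ within $\kappa$ of $\nabla f(z^*)$. After shrinking the domain of $\Theta$,

$$\xi^T(\Theta(y,\tau)-y)\le-(\delta-2\kappa)\tau.$$

So some descent datum $j$ has $z^*\in\operatorname{int}B(a_j,\rho_j)$, $\xi_j=\xi$ and $\delta_j\ge\delta-3\kappa$. For large $k$, pair the Lagrangian gradient with $-D_j(\bar x_k)$. By (A3) and (4.9),

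$$\Big(1+\frac4k\Big)\varepsilon_k\ge\delta_j-\|\nabla f(z_k)-\xi_j\|-\frac{4\|\nabla f(z_k)\|+2}k.$$

Thus $\liminf\varepsilon_k\ge\delta-4\kappa$, which proves (a).

*Proof of (b).* Again $p_k(x_k)<1/2$ for large $k$. Hence $\lambda_k\to0$, and the second order inequality holds in all directions. Put

$$\zeta_k=\nabla p_k(x_k),\qquad X_k=-\frac{\operatorname{diag}(\nabla^2f(z_k),0)+\varepsilon_kI}{1+\lambda_k}.$$

Then $\|\zeta_k+(\nabla f(z^*),0)\|\to0$, and $\nabla^2p_k(x_k)\succeq X_k\succeq-kI$ for large $k$. By Lemma 4.3(c), downward closure and (4.8), the triple $(x_k,\zeta_k,X_k)$ is within $o(1)$ of the jet of a function $\varphi$ that has a local maximum over $A$ at some point.

Write that point as $\Gamma(y)$, using (A2). Then $\varphi\circ\Gamma$ has a local maximum over $\mathcal F$ at $y$. Its gradient and Hessian there are

$$\Gamma'(y)^T\nabla\varphi,\qquad\Gamma'(y)^T\nabla^2\varphi\,\Gamma'(y)+\sum_i\partial_i\varphi\,\nabla^2\Gamma_i(y).$$

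Since $\zeta_k$ and $X_k$ are bounded, (A2) shows that these jets converge to $(z^*,-\nabla f(z^*),-\nabla^2f(z^*))$. Lemma 2.5 gives (b).

The final assertions of the theorem follow from (a), (b) and Theorem 3.1. □

## 5 Consequences for MPCC

We first translate the two limit sets into multiplier conditions.

**Proposition 5.1.** *Let Assumption 4.1 hold and let $z^*\in\mathcal F$.*

*(a) Suppose that MPCC-MFCQ holds at $z^*$ or that the constraints are affine. If $z^*$ is critical, it is C-stationary. If it is second order critical, it is M-stationary.*

*(b) Suppose that MPCC-LICQ holds at $z^*$. If $z^*$ is C-stationary, it is critical. If it is M-stationary, it is second order critical for $f+K\|z-z^*\|^2$ when $K$ is large.*

*Proof.* (a) The squared Fischer–Burmeister function $\phi(a,b)=(a+b-\sqrt{a^2+b^2})^2$ is $C^1$ and has $\partial_a\phi\,\partial_b\phi\ge0$. Apply Theorem 3.1(a) to the unconstrained regularization with

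$$p_k=k\Big(\sum_{\mathcal I_g}\max\{g_i,0\}^2+\|h\|^2+\sum_{\mathcal I_{0+}}G_i^2+\sum_{\mathcal I_{+0}}H_i^2+\sum_{\mathcal I_{00}}\phi(G_i,H_i)\Big).$$

At a critical point this yields $z_k\to z^*$ and multipliers that satisfy the sign conditions of C-stationarity, with stationarity residual tending to zero. Under MPCC-MFCQ the multipliers are bounded, since a normalized unbounded sequence would violate that condition. For affine constraints, the allowed multipliers form a finite union of polyhedral cones, whose linear image is closed. In both cases $z^*$ is C-stationary.

At a second order critical point, Lemma 2.5 shows that $-\nabla f(z^*)$ is a limiting normal to $\mathcal F$. Under either hypothesis the constraint system is calm. The rule $N_{\Phi^{-1}(D)}(z^*)\subset\Phi'(z^*)^TN_D(\Phi(z^*))$ for calm systems [8] then gives M-stationarity.

(b) Let $f_0=-\lambda^Tg-\mu^Th+u^TG+v^TH$. It has the same gradient at $z^*$ as $f$, and hence the same weak slope. By MPCC-LICQ, the active constraint functions are part of a local coordinate system.

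Let $I$ be the set of $i\in\mathcal I_{00}$ with $u_i,v_i\le0$, and put $\pi=(G_i-H_i)_{i\in I}$. For small $y\in\mathbb R^I$, let $\iota(y)\in\mathcal F$ be the point with $\pi=y$ whose coordinates outside these pairs are those of $z^*$. Then $f_0\circ\iota\le0$. By C-stationarity, $f_0\ge0$ on $\mathcal F\cap\{\pi=0\}$ near $z^*$.

Suppose (2.1) held for $f_0$ with $\delta>0$. For small $\tau>0$, the map $y\mapsto\pi(\Theta(\iota(y),\tau))$ is uniformly close to the identity on a small ball, so it has a zero by Brouwer's theorem. There $0\le f_0(\Theta(\iota(y),\tau))\le-\delta\tau$, a contradiction. This includes the case $I=\emptyset$.

Now let the multipliers be M-stationary. Starting from $z^*$, increase the coordinate $H_i$ slightly for each $i\in\mathcal I_{00}$ with $u_i<0=v_i$, and treat $v_i<0=u_i$ symmetrically. This gives local minimizers of $f_0$ on $\mathcal F$ arbitrarily near $z^*$. Lemma 2.5 and downward closure prove the claim once $\nabla^2f(z^*)+2KI\succeq\nabla^2f_0(z^*)$. □

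Thus the second order limits of (4.2) are M-stationary under MPCC-MFCQ, where the scheme of [22] can fail. Under MPCC-LICQ, no consistent regularization can guarantee, for all objectives and all vanishing tolerances, a multiplier condition stronger than C-stationarity at first order or M-stationarity at second order.

Without MPCC-LICQ, criticality is more subtle. Given a graph on $\{1,\dots,n\}$, consider

$$\min\ -\sum_iz_i\quad\text{s.t.}\quad z\ge0,\quad\sum_iz_i\le1,\quad\min\{z_i,z_j\}=0\ \text{ for nonadjacent }i\ne j. \tag{5.1}$$

The slice $\Delta=\mathcal F\cap\{\sum_iz_i=1\}$ is the clique complex of the graph.

**Proposition 5.2.** *The origin is critical for (5.1) if and only if $\Delta$ is not contractible. Consequently, no algorithm outputs for every graph semialgebraic functions $p(z,w,t)$ and $c(z,w,t)$, defined over $\mathbb Q$, such that $t=1/k$ gives a regularization of (5.1) that is consistent at $0$ and whose set $\mathcal L_1$ contains only critical points.*

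*Proof.* Write $s=\sum_iz_i$. Let $T:\Delta\times[0,1]\to\Delta$ be a homotopy with $T(\cdot,0)$ constant and $T(\cdot,1)=\mathrm{id}$. The map

$$\Theta(z,\tau)=(s+\tau)\,T\big(z/s,\min\{1,s/\tau\}\big)$$

extends continuously to $s=0$ and $\tau=0$. It moves $z$ by at most $3\tau$ and decreases the objective by $\tau$. So $|df|(0)\ge1/3$.

Conversely, suppose (2.1) holds at $0$ with $\delta>0$. For $y\in\Delta$, follow $\Theta(sy,\tau)$ as $(s,\tau)$ goes along segments from $(\rho,0)$ to $(\rho,\rho)$ to $(0,\rho)$. These points are nonzero, and normalizing them contracts $\Delta$.

Suppose an algorithm as described existed. By Theorem 3.1(a), the origin would be critical exactly when the following holds: for every $\varepsilon>0$ and all sufficiently small $t>0$, the program with parameter $t$ has an $\varepsilon$-KKT point with $\|z\|\le\varepsilon$. Here we use that a semialgebraic set containing $1/k$ for all large $k$ contains an interval $(0,t_0)$.

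This statement is decidable by Tarski's theorem. The barycentric subdivision of any finite simplicial complex is a clique complex, so contractibility of finite complexes would be decidable. It is not, as a consequence of Novikov's theorem [19, Appendix]. □

**Example 5.3.** Take the path $1-2-3-4-5$ in (5.1). The origin is the global maximizer. The nonadjacent pairs include the cycle $13,35,52,24,41$. Giving each pair in this cycle the multipliers $(-1,0)$ shows that the origin is M-stationary.

For small $t$, the Scholtes relaxation $z_iz_j\le t$ has the strict local minimizer $\sqrt t\,(1,\dots,1)$. Indeed, the five cycle constraints have independent gradients and positive multipliers $1/(2\sqrt t)$ there. The log-exponential program of [22] has the single feasible point $(t\ln2)(1,\dots,1)$. Both families converge to the origin.

Since a path is contractible, the origin is not critical. By Theorem 4.1, no sequence of approximate KKT points of (4.2) with vanishing tolerances converges to it.

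## 6 Conclusion

For an MPCC with a compact, locally contractible feasible set, there is a smallest set of first order limit points and a smallest set of second order limit points among all consistent smooth regularizations. One log-exponential regularization in additional variables attains both, for every $C^2$ objective. Proposition 5.2 shows that no algorithm producing semialgebraic formulas can match it in general. We do not know whether the number of additional variables can be bounded in terms of $n$ alone.
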